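# Understanding the Limits of Zero-Threshold Convergence Diagnostics for Stochastic Gradient Descent with Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pflug's diagnostic sums inner products of successive stochastic gradients and declares convergence when the sum turns negative. Chee and Li found that momentum can give this statistic the wrong sign. We determine what other statistics can achieve. We allow any function of the inner products among finitely many recent gradients and steps, subject to a Lipschitz condition with quadratic growth. Its mean must be nonnegative on linear losses, and nonpositive in stationarity on all smooth strongly convex expected losses with bounded unbiased noise, in every dimension. We characterize these statistics completely. Up to a telescoping term, each compares the newest gradient with a nonnegative combination of the directions to past iterates, with weights that obey a conservation law. Consequently, at any positive momentum, no nontrivial statistic of finitely many gradients qualifies. If the condition number is at most $\kappa$ and the statistic is sensitive to small gradients, the shortest window of gradients is $(1+o(1))\log\kappa/(2\log(1/\beta))$ for fixed momentum $\beta\in(0,1)$. At Polyak's momentum it is $\Theta(\sqrt\kappa\log\kappa)$.

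## I. Introduction

Suppose we minimize $f(\theta)=\mathbb E[\ell(\theta,\xi)]$ over $\mathbb R^p$ from independent samples $\xi_1,\xi_2,\dots$. Write $g_{n+1}=\nabla\ell(\theta_n,\xi_{n+1})$ and $\Delta_n=\theta_n-\theta_{n-1}$. Stochastic gradient descent with momentum (SGDM) [1] is the recursion
$$\Delta_{n+1}=\beta\Delta_n-\gamma g_{n+1},\tag{1}$$
with learning rate $\gamma>0$ and momentum $\beta\in[0,1)$.

A stable run first makes progress and then fluctuates around the minimizer. Pflug's diagnostic [2] looks for the change from the transient to the stationary phase by comparing the running sum of
$$g_{n+1}^\top g_n\tag{2}$$
with zero. Chee and Li [3] stress the value of this threshold, which requires no knowledge of the loss or the data. They observe that high momentum can make the stationary mean of (2) positive, so their algorithm lowers the momentum before testing.

Their work leaves three questions. Which combinations of gradient and momentum terms keep the threshold at zero? If a few large inner products carry the signal, as their experiments suggest, can a nonlinear statistic replace the plain mean? And does the approach extend to local methods, where a server sees only occasional iterates? We address all three by describing every statistic in a broad class that has a zero threshold.

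### A. Related work

Chee and Toulis [4] analyzed (2) without momentum. Pesme, Dieuleveut and Flammarion [5] expanded its stationary mean for small $\gamma$ and showed that its variance makes the test unreliable. Chee and Li [3] compare (2) with a bilinear alternative through upper bounds on the two means. Other procedures use the position of the iterate [6], [7], a growing window [5], a coupled run [8], or known problem constants [9]. These lie outside our class. I know of no earlier characterization of the statistics with a zero threshold, or lower bound on their windows.

The easy direction of our characterization is classical in substance. It is the cyclic monotonicity of convex gradients [10]. Our weights are a causal, data-dependent form of the doubly hyperdominant multipliers of Willems and Brockett [11]; see [12] for a recent treatment. The inner product of a gradient and a step is also familiar from restart rules [13]. The contribution here is the converse: the statistic is nonlinear, and it is constrained only in the mean, along runs of SGDM with unbiased gradients. One step uses the policy improvement argument of dynamic programming [14].

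### B. Our contributions

Section II defines the class of statistics and the zero threshold property. Section III characterizes the statistics that have this property at every condition number. It deduces a uniqueness result, and impossibility results for statistics of gradients and of checkpoints. Section IV bounds the condition number and gives asymptotically matching bounds on the number of gradients needed. Proofs are in Sections VI and VII.

## II. Diagnostics with a zero threshold

Fix $\gamma$, $\beta$ and $w\ge1$. The *state* is $s_n=(\Delta_n,\dots,\Delta_{n-w+1})$. By (1), $s_{n+1}=\tau(s_n,g_{n+1})$ for a linear map $\tau$. A diagnostic accumulates $\psi_n=\psi(s_n,g_{n+1})$. Past gradients are linear in the steps, so this covers functions of finitely many gradients and momentum terms. We identify $\mathbb R^p$ with a subspace of $\mathbb R^{p+1}$.

**Assumption 1 (problems).** The $\xi_n$ are i.i.d. and each $\ell(\cdot,\xi)$ has a Lipschitz gradient. The expected loss $f$ is $\mu$-strongly convex and $L$-smooth. The noise $\nabla\ell-\nabla f$ is bounded and has mean zero. The dimension is arbitrary.

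**Assumption 2 (statistics).** The function $\psi$ is defined in every dimension and depends only on the inner products among its $w+1$ vector arguments. Moreover,
$$|\psi(z)-\psi(z')|\le C(1+\|z\|+\|z'\|)\|z-z'\|.$$

**Definition.** Let $\kappa\in(1,\infty]$. The statistic $\psi$ has a *zero threshold up to $\kappa$* if both conditions below hold.

* **(T)** On every linear loss $\ell(\theta,\xi)=\xi^\top\theta$ with bounded $\xi$, we have $\lim_n\mathbb E\psi_n\ge0$.
* **(S)** For every problem satisfying Assumption 1 with $L/\mu\le\kappa$, and every compactly supported stationary law of $(\theta_n,\theta_{n-1})$, we have $\mathbb E\psi_n\le0$.

We call $\psi$ *trivial* if $\psi_n=u(s_n)-u(s_{n+1})$ for a continuous $u$. Such a statistic has mean zero in both phases.

*Remarks.* A nonconstant linear loss is a transient phase that never ends, so (T) is a mild requirement. The statistic may be tuned to $\gamma$, $\beta$ and $\kappa$.

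As in [3], convexity is assumed only for $f$, and the noise may depend on $\theta$. Our counterexamples use both freedoms and may have large dimension. They have $\gamma L$ arbitrarily small, so restricting (S) to small learning rates would not change the results.

## III. The limits imposed by momentum

### A. All test statistics

Call a state *generic* if its $w$ vectors are linearly independent.

**Theorem 1.** *Under Assumption 2, $\psi$ has a zero threshold up to $\kappa=\infty$ if and only if*
$$\psi_n=u(s_n)-u(s_{n+1})+g_{n+1}^\top a(s_n)\tag{3}$$
*for continuous $u$ and $a$, and there are functions $c_1,\dots,c_w\ge0$ and a constant $m\ge0$ with the following two properties. For every sequence $(\theta_n)$,*
$$a(s_n)=\sum_{k=1}^w c_k(s_n)(\theta_{n-k}-\theta_n)\tag{4}$$
*whenever $s_n$ is generic, and*
$$F_j:=\sum_{(n,k):\ n-k<j\le n}c_k(s_n)=m\tag{5}$$
*whenever $s_j,\dots,s_{j+w-1}$ are generic. The mean in (T) then equals $m\gamma\|\mathbb E\xi\|^2/(1-\beta)$.* □

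*Remarks.* View $c_k(s_n)$ as a flow from time $n-k$ to time $n$. Condition (5) says that the same total flow passes over every step. Constant nonnegative weights satisfy it. So do some adaptive weights: with $\chi(\Delta)=\frac12\min(1,1/\|\Delta\|)$, take $c_2=\chi(\Delta_{n-1})$ and $c_1=1-\chi(\Delta_n)-\chi(\Delta_{n-1})$.

### B. Uniqueness and impossibility

**Corollary 2.** *Let Assumption 2 hold and let $\kappa=\infty$.*

*(a) For $w=1$, the statistics with a zero threshold are exactly the nonnegative multiples of*
$$g_{n+1}^\top(\theta_{n-1}-\theta_n)=g_{n+1}^\top(\gamma g_n-\beta\Delta_{n-1}),\tag{6}$$
*up to a trivial term.*

*(b) For $\beta=0$ and Lipschitz $h$, the statistic $h(g_{n+1}^\top g_n)$ has a zero threshold if and only if $h(x)=cx$ with $c\ge0$.* □

*Remarks.* The sign of the mean can thus be repaired at every $\beta$ without reducing the momentum. In (6) the momentum term enters one factor, whereas the alternative examined in [3] puts it in both. Part (b) supports the preference of [3] for the plain mean. Clipping the inner products, or emphasizing the large ones, destroys the zero threshold even without momentum.

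**Corollary 3.** *Let $\psi$ satisfy Assumption 2 and have a zero threshold up to $\kappa=\infty$. Then $\psi$ is trivial in each of the following cases.*

*(a) $\beta>0$ and $\psi_n$ is a function of finitely many recent gradients.*

*(b) $\beta\ge0$ and, for some $K\ge2$, $\psi_n$ is a function of finitely many differences $\theta_{n+1}-\theta_{n+1-jK}$.* □

*Remarks.* Part (a) shows that no positive momentum is small enough. Part (b) describes what the server sees in a local method with $K$ local steps. The obstruction is already present with one worker.

## IV. Window bounds

A bound on the condition number lets gradient statistics work again, provided they look back far enough. Call a function of $g_{n+1},g_n,\dots,g_{n-v+1}$ a *gradient statistic with window $v$*. Call it *sensitive* if
$$\limsup_{G\to0}\ \psi(G,\dots,G)/\|G\|^2>0.$$
For (2), the window is one and this ratio equals one.

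**Theorem 4.** *Let $0<\beta<1$ and $1<\kappa<\infty$. If a sensitive gradient statistic with window $v$ satisfies Assumption 2 and has a zero threshold up to $\kappa$, then*
$$(\kappa-1)(1-\beta)\beta^{2v}\le33.\qquad\square$$

**Theorem 5.** *If $\beta^v(1+2v\sqrt\kappa)\le1$, the sensitive statistic $g_{n+1}^\top\sum_{j=0}^{v-1}\beta^jg_{n-j}$ has a zero threshold up to $\kappa$.* □

**Corollary 6.** *Let $v_\star$ be the shortest window among the statistics of Theorem 4, and let $\kappa\to\infty$. For fixed $\beta\in(0,1)$,*
$$v_\star=(1+o(1))\frac{\log\kappa}{2\log(1/\beta)}.$$
*For Polyak's momentum $\beta=\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^2$,*
$$\tfrac1{16}-o(1)\le\frac{v_\star}{\sqrt\kappa\log\kappa}\le\tfrac14+o(1).\qquad\square$$

*Remarks.* After $v$ steps, a noisy gradient has left the window, but a fraction $\beta^v$ of the displacement it causes is still to come. That remainder can carry the iterate up a steep wall. The statistic misses the climb and counts the later descent as progress.

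## V. Conclusion

Within the class studied here, a zero threshold at every condition number forces the form (3)–(5). Under momentum, the statistic must use the momentum term, or else a window of gradients that grows with the condition number. These results concern means. The variance problem identified in [5] is separate, and a correct sign does not remove it. The characterization remains open in a fixed dimension, and when every individual loss must be convex.

## VI. Proofs for Section III

Put $\rho=(1+\beta)/2$ and $\overline{\mathbb E}X_n=\limsup_M M^{-1}\sum_{n=1}^M\mathbb EX_n$. Two state sequences driven by the same gradients approach each other at rate $O(\rho^n)$. Runs start at rest at the origin unless stated otherwise. For a scalar run $y_n$, write $d_n=y_n-y_{n-1}$ and $\sigma_n=(d_n,\dots,d_{n-w+1})$. A *potential* is a smooth strongly convex $\varphi:\mathbb R\to\mathbb R$ with minimum $\varphi(0)=0$. Here smooth means that $\varphi'$ is Lipschitz.

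**Lemma 7.** *Run SGDM with gradients $\varepsilon\varphi'(y_n)+\zeta_{n+1}$, where $\varphi$ is a potential. There is a fixed norm $V_n$ of $(y_n,d_n)$ and constants $c,C>0$ such that, for all small $\varepsilon$,*
$$V_{n+1}\le(1-c\varepsilon)V_n+C|\zeta_{n+1}|.$$

*Proof.* Let $\mu_0\le\varphi'(y)/y\le L_0$. Put $b=\beta/(1-\beta)$, $\lambda=\gamma\varepsilon/(1-\beta)$ and $z_n=y_n+bd_n$. Without noise, $z_{n+1}=z_n-\lambda\varphi'(y_n)$. Hence, for $\lambda L_0\le1$,
$$|z_{n+1}|\le(1-\lambda\mu_0)|z_n|+\lambda L_0b|d_n|,\qquad |d_{n+1}|\le\beta|d_n|+\lambda L_0(|z_n|+b|d_n|).$$
So $V_n=|z_n|+\frac{\mu_0}{2L_0}|d_n|$ contracts by $1-\lambda\mu_0/2$ for small $\varepsilon$. The noise enters additively. ∎

We next allow noise with memory. *Automaton noise* is given by
$$\zeta_{n+1}=\zeta(\pi_n,\xi_{n+1}),\qquad \pi_{n+1}=\Gamma(\pi_n,\xi_{n+1}),$$
where the label $\pi_n$ lies in a finite set, $\zeta$ is bounded, and $\mathbb E\zeta(\pi,\xi)=0$ for every $\pi$.

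**Lemma 8.** *Let $\psi$ satisfy Assumption 2 and (S). Run SGDM with $g_{n+1}=\nabla f(\theta_n)+\zeta_{n+1}$ and automaton noise. Then $\overline{\mathbb E}\psi_n\le0$ in each of the following cases.*

*(a) The run is bounded, and $f$ is $\mu$-strongly convex and $\kappa'\mu$-smooth, with $\kappa'\le\kappa$ and $\mu$ small enough.*

*(b) $f=0$.*

*(c) $\kappa=\infty$, $\theta=(x,y)$, $f$ is a potential in the scalar $y$, and $y_n$ is bounded.*

*Proof.* (a) We store the label in extra coordinates of small amplitude. Let $r_{-1}=0$, $r_0=1$ and $r_{j+1}=(1+\beta-\gamma\mu)r_j-\beta r_{j-1}$. By Lemma 7 there is $J\ge1$ with $\sum_{j\ge J}|r_j|\le1/4$.

Index new coordinates by pairs $(i,\pi)$, with $i$ modulo $2J$, and call $i$ the row. With basis vectors $\mathbf 1_{i,\pi}$, independent fair signs $\omega_n$, and $\omega_0=1$, put
$$z_n=\eta\sum_{j=0}^n r_j\,\omega_{n-j}\mathbf 1_{n-j,\pi_{n-j}}.$$
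Let $Z_{i,\pi}$ be the set of $z$ whose entry $(i,\pi)$ has modulus at least $3\eta/4$, while all other entries in rows $i,\dots,i+J$ have modulus at most $\eta/4$. Apart from the newest impulse, rows $n,\dots,n+J$ contain only impulses of age at least $J$. Thus $z_n\in Z_{n,\pi_n}$. Of any two distinct rows, one is among the $J$ rows following the other. So the sets $Z_{i,\pi}$ are at mutual distance at least $\eta/2$.

Take a ball containing all values of $(\theta_n,z_n)$. Choose $C^\infty$ functions $\chi_{i,\pi}$ with disjoint compact supports, each equal to one near the part of the ball where $z\in Z_{i,\pi}$. Define
$$\tilde\ell(\theta,z;\xi,\omega)=f(\theta)+\frac\mu2\|z\|^2+\sum_{i,\pi}\chi_{i,\pi}(\theta,z)\Big[\zeta(\pi,\xi)^\top\theta-\frac{\eta\omega}\gamma z_{i+1,\Gamma(\pi,\xi)}\Big].$$
Each bracket has mean zero. Hence this problem satisfies Assumption 1, with condition number at most $\kappa$. By induction, $(\theta_n,z_n)$ is its SGDM run, started with $z_{-1}=0$.

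This run is a bounded Feller chain. By the Krylov–Bogolyubov argument, every limit point of its time-averaged laws is stationary with compact support. The conditional mean of the statistic $w$ steps ahead is continuous in the current pair of iterates. So (S) gives $\overline{\mathbb E}\psi_n\le0$ for the enlarged run. Removing $z$ changes $\psi_n$ by $O(\eta)$ uniformly. Let $\eta\to0$.

(b), (c) Give the coordinates $x$ on which $f$ is constant the loss $\varepsilon\|x\|^2/2$. By Lemma 7, part (a) applies for small $\varepsilon$, and the impulse response of $x$ is $O((1-c\varepsilon)^j)$. The noise terms are uncorrelated, so $\sup_n\mathbb E\|\varepsilon x_n\|^2=O(\varepsilon)$. As $\varepsilon\to0$, the gradients and steps therefore converge in $L^2$, uniformly in $n$, to the bounded gradients and steps of the original run. By Assumption 2, $\mathbb E\psi_n$ converges uniformly too. ∎

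**Lemma 9.** *Let $\psi$ satisfy Assumption 2 and have a zero threshold up to some $\kappa$. Then (3) holds with $u$ continuous, $a$ globally Lipschitz, and $a(s)\in\operatorname{span}(s)$. The value $g^\top a(s)$ depends only on inner products. For a gradient statistic, $u$ and $a$ depend only on the past gradients in the window, and $a$ lies in their span.*

*Proof.* Fix the dimension, and let $q$ be uniform on the centered ball $\mathcal B$ of radius $R$. Let $\mathcal K$ be the compact set of states generated by infinite past gradient sequences in $\mathcal B$. For i.i.d. gradients from $q$, the limiting mean of $\psi_n$ is zero, by (T) and Lemma 8(b). Coupling with the stationary state sequence shows that
$$U(s)=\sum_{n\ge0}\mathbb E[\psi_n\mid s_0=s]$$
converges uniformly on $\mathcal K$. The continuous function $A(s,g)=\psi(s,g)+U(\tau(s,g))-U(s)$ then satisfies $\mathbb E_qA(s,\cdot)=0$.

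We claim that $\mathbb E_{q'}A(s,\cdot)\le0$ for all $s\in\mathcal K$ and all mean-zero laws $q'$ on $\mathcal B$. Suppose not, and fix a gradient sequence generating $s$. By continuity and geometric forgetting, there are $l$ and $\delta>0$ such that $\mathbb E_{q'}A(s',\cdot)\ge\delta$ whenever the last $l$ gradients generating $s'\in\mathcal K$ are within $\delta$ of those generating $s$.

Generate noise in blocks of length $l+1$. Draw $l$ terms from $q$. Draw the last from $q'$ if the first $l$ match in the above sense, and from $q$ otherwise. This is automaton noise, and a match has fixed positive probability. With $f=0$ we get $\overline{\mathbb E}\psi_n=\overline{\mathbb E}A(s_n,g_{n+1})>0$, contradicting Lemma 8(b).

Let $A^\perp$ be the residual of $A(s,\cdot)$ after projection onto the affine functions in $L^2(q)$. For small $\delta>0$, the measure $q'=(1+\delta A^\perp)q$ is a mean-zero law. The claim gives $\delta\|A^\perp\|^2\le0$. So $A(s,\cdot)$ is affine, and it is linear because its $q$-mean is zero.

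Taking $g=0$ gives $U(s)-U(\tau_0s)=\psi(s,0)$, where $\tau_0=\tau(\cdot,0)$. Hence $U(s)-U(0)$ equals
$$u(s):=\sum_{j\ge0}\psi(\tau_0^js,0),$$
which does not depend on $R$. Every state is reached from rest in $w$ steps, so it lies in $\mathcal K$ for large $R$. This proves (3).

The functions $u(s)$ and $g^\top a(s)$ inherit both properties in Assumption 2. In particular,
$$|g^\top(a(s)-a(s'))|\le C(1+\|s\|+\|s'\|+\|g\|)\|s-s'\|.$$
Letting $\|g\|\to\infty$ shows that $a$ is Lipschitz. If $g\perp\operatorname{span}(s)$, the reflection along $g$ fixes $s$, so $g^\top a(s)=0$. For a gradient statistic, the formula for $u$ involves only the gradients in the window, and the same reflection argument applies to their span. ∎

A *kick sequence* is a martingale difference sequence $e_1,e_2,\dots$ that takes finitely many values and vanishes after a fixed time. Its *free path* solves $d_n=\beta d_{n-1}+(1-\beta)e_n$ from rest. Thus
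$$y_n=\sum_{j\le n}e_j(1-\beta^{n-j+1}),\qquad y_\infty=\sum_je_j.$$

**Lemma 10.** *Let $A_n:\mathbb R^w\to\mathbb R$ be Lipschitz and periodic in $n$, with $A_n(0)=0$ and $A_n(d,\dots,d)=-m_nd+o(d)$ as $d\to0$. Let $m$ be the average of $m_n$, and let $\varphi$ be a potential. Suppose that, for all small $\varepsilon$, every run on $\varepsilon\varphi$ with automaton noise satisfies $\overline{\mathbb E}[A_n(\sigma_n)\varphi'(y_n)]\le0$. Then every free path satisfies*
$$\Phi(\varphi):=\mathbb E\Big[\sum_{n\ge1}A_n(\sigma_n)\varphi'(y_n)+m\varphi(y_\infty)\Big]\le0.\tag{7}$$

*Proof.* Use the noise $-(1-\beta)e_n/\gamma$, repeated independently in blocks whose length $P$ is a multiple of the period. This is automaton noise. By Lemma 7, $V_n$ has a geometric bound within each block, and its value at the ends of blocks tends to zero uniformly as $P\to\infty$. Dominated convergence gives
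$$\mathbb E\sum_{n\ge1}A_n(\sigma_n)\varphi'(y_n)\le0\tag{8}$$
for the run on $\varepsilon\varphi$ that receives the kicks only once.

Consider this run for one of the finitely many kick patterns. Fix a large $n_0$ and put $\nu=\rho^{n_0}+\varepsilon$. Constants below do not depend on $\varepsilon$ or $n_0$. Lemma 7 gives $|y_n|\le C(1-c\varepsilon)^n$. After the last kick, $d_n=\beta d_{n-1}-\gamma\varepsilon\varphi'(y_{n-1})$, and therefore
$$|d_{n+1}-d_n|\le\beta|d_n-d_{n-1}|+C\varepsilon|d_n|.$$
It follows that
$$\sum_n|d_n|\le C,\qquad\sup_{n\ge n_0-w}|d_n|\le C\nu,\qquad\sum_{n\ge n_0-w}|d_{n+1}-d_n|\le C\nu.$$

In the part of (8) with $n>n_0$, we may thus replace $A_n(\sigma_n)$ by $-m_nd_n$, with total error $o(1)$ as $\nu\to0$. On this range, $d_n\varphi'(y_n)$ tends to zero and has total variation $O(\nu)$. The partial sums of $m_n-m$ are bounded, so summation by parts replaces $m_n$ by $m$ with error $O(\nu)$. Finally,
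$$d_n\varphi'(y_n)=\varphi(y_n)-\varphi(y_{n-1})+O(d_n^2),$$
and $y_n\to0$. So the part with $n>n_0$ equals $m\varphi(y_{n_0})+o(1)$. As $\varepsilon\to0$, the first $n_0$ iterates converge to the free path. Now let $n_0\to\infty$. ∎

### Proof of Theorem 1

**Sufficiency.** Given a run, add $w+1$ new coordinates on which $f$ is constant. Perturb $\theta_n$ by $t$ times the new basis vector numbered $n$ modulo $w+1$. All states become generic, and (5) gives $c_k\le m$. By convexity and (5),
$$\sum_{n=1}^M\nabla f(\theta_n)^\top a(s_n)\le\sum_{n=1}^M\sum_kc_k(s_n)\big(f(\theta_{n-k})-f(\theta_n)\big)=m\big(f(\theta_0)-f(\theta_M)\big)+O(1).$$
The error comes from the increments of $f$ within $w$ steps of either end. These are bounded in both (S) and (T), uniformly in $t$. Let $t\to0$, take expectations and divide by $M$. This proves (S). For linear $f$ the inequality is an equality, which gives (T) and the stated mean.

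**Necessity.** Take $u$ and $a$ from Lemma 9. At generic states, (4) defines continuous real coefficients $c_k$. Fix a periodic sequence of steps whose states $\bar s_n$ are all generic. Let $\bar g_n$ be its gradients, defined by (1), and write $c_k(n)=c_k(\bar s_n)$.

*Step 1: reduction to one coordinate.* Let the coordinates $x$ carry no loss. Give them independent noise, equal at time $n$ to $\bar g_n$ with probability $1-\delta$ and to $-(1-\delta)\bar g_n/\delta$ otherwise. Independently, take a run $y_n$ on $\varepsilon\varphi$ with automaton noise. It is bounded by Lemma 7. Append the coordinate $Y_n=ty_n$, which is a run on the loss $t^2\varepsilon\varphi(Y/t)$.

Let $s_n^x$ be the state of $x$, and let $a_Y$ be the last coordinate of $a$. Lemma 8(c) and (3) give
$$\overline{\mathbb E}\big[a_Y(s_n^x,t\sigma_n)\varphi'(y_n)\big]\le0.$$
Since $a_Y(s,0)=0$ and $a$ is Lipschitz, $|a_Y(s,t\sigma_n)|\le Ct$ for all $s$.

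Put $l=\lceil\delta^{-1/2}\rceil$ and let $n\ge l$. With probability at least $1-l\delta$, the last $l$ noise terms of $x$ take their likely values. In that case $\|s_n^x-\bar s_n\|\le C\rho^l/\delta$. Letting $\delta\to0$ therefore replaces $s_n^x$ by $\bar s_n$.

Now divide by $t$ and let $t\to0$. By (4), the hypothesis of Lemma 10 holds for
$$A_n(\sigma_n)=\sum_kc_k(n)(y_{n-k}-y_n).$$
Here $m_n=\sum_kkc_k(n)$, whose average $m$ is also the average of $F_j$.

Apply (7) with $\varphi'(y)=\nu y+\min(1,y^+/\nu)$ and let $\nu\to0$. By dominated convergence, (7) holds with $\varphi(y)=y^+$ and $\varphi'(y)=\mathbf 1\{y>0\}$. Let $D(y,y')=|y|$ if exactly one of $y,y'$ is positive, and $D(y,y')=0$ otherwise. Then $\varphi'(y')(y-y')=\varphi(y)-\varphi(y')-D(y,y')$, and (7) becomes
$$\sum_j(F_j-m)\,\mathbb E[y_j^+-y_{j-1}^+]+\sum_{n,k}c_k(n)\,\mathbb ED(y_{n-k},y_n)\ge0.\tag{9}$$

*Step 2: conservation.* Use a single fair kick $e_j=\pm1$. Every $D$ vanishes, so $G_j:=\sum_{i\ge0}\beta^i(F_{j+i}-m)\ge0$. The periodic sequence $G_j$ has average zero, so it vanishes. Hence $F_j-m=G_j-\beta G_{j+1}=0$.

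*Step 3: positivity.* Fix $k$ and $n>k$. Consider the target path with $\bar y_{n-k}=-1$, $\bar y_n=\delta\in(0,1)$, and all other values zero. It is produced by deterministic kicks $\bar e_j$ at times $n-k\le j\le n+2$. At each such time, use $\bar e_j$ with probability $1-\delta$. Otherwise use $-(1-\delta)\bar e_j/\delta$, call this a failure, and give no further kicks. This defines a kick sequence.

Without a failure, the weighted sum of the $D$ terms is $c_k(n)+O(\delta)$. After a failure at time $j$, the path is monotone from time $j-1$ onward. So if $i\ge j$ and $D(y_i,y_{i'})\ne0$ for some $i'>i$, then $y_i$ lies between $y_{j-1}$ and zero. Every $D$ term is therefore at most one. The path enters or leaves $(0,\infty)$ at most three times, so at most $3w^2$ terms are nonzero.

Failure has probability $O(\delta)$. Thus (9) and Step 2 give $c_k(n)+O(\delta)\ge0$, and so $c_k(n)\ge0$.

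Finally, any two finite sequences with generic states can be placed in one periodic sequence with generic states, by separating them with blocks of $w$ new orthonormal steps. Hence $c_k\ge0$ at every generic state, and (5) holds with a single $m$. ∎

### Proof of Corollary 2

For $w=1$, (5) says $c_1=m$, which proves (a). For (b), set $g=0$ in (3). This gives $u(s)-u(0)=h(0)$ for all $s$, so $u$ is constant. Then $h(g_{n+1}^\top g_n)=m\gamma\,g_{n+1}^\top g_n$. The converse follows from (a). ∎

### Proof of Corollary 3

Generic states are dense in dimensions $p\ge w$. It therefore suffices to show that all $c_k$ vanish.

(a) At a generic state, define a linear functional on its span by $\Delta_{n-j}\mapsto\beta^{-j}$. By (1) it vanishes on the past gradients in the window, and hence on $a(s_n)$ by Lemma 9. It is negative on each $\theta_{n-k}-\theta_n$. Since $c_k\ge0$, all weights vanish.

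(b) Take a long finite sequence of steps with $\Delta_i^\top\Delta_j=\beta^{|i-j|}$. This Gram matrix is positive definite. By Lemma 9 the weights $c_k$ do not depend on $n$, so $m=\sum_kkc_k$. Also $g_{n+1}\perp\operatorname{span}(s_n)$.

Append a coordinate $ty_n$, with $y$ supported far from both ends. By (3), (4) and this orthogonality, $\gamma\sum_n\psi_n$ changes by $t^2B(y)+o(t^2)$, where
$$B(y)=\sum_{n,k}c_k(y_n-y_{n-k})\big(y_{n+1}-(1+\beta)y_n+\beta y_{n-1}\big).$$
With $R_j=\sum_ny_ny_{n+j}$, this reads
$$B(y)=\sum_kc_k\big[(1+\beta)(R_1-R_0+R_k)-R_{k+1}-\beta R_{k-1}\big]=:\sum_{j\ge0}q_jR_j.$$

Each $\psi_n$ involves iterates from one residue class modulo $K$. So $B$ is additive over two unit impulses in different classes, which gives $q_j=0$ whenever $K\nmid j$. In $\sum_{K\nmid j}q_j$, the coefficient of $c_k$ is zero if $K\mid k$, and at least $1+\beta$ otherwise. Hence $c_k=0$ unless $K\mid k$.

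If $k$ were the largest index with $c_k>0$, then $K\nmid k+1$ and $q_{k+1}=-c_k\ne0$, a contradiction. So $m=0$, and (5) forces the weights to vanish at every generic state. ∎

## VII. Proofs for Section IV

### Proof of Theorem 4

Work with scalar runs. By Lemma 9, $a$ is an odd Lipschitz function of $(e_n,\dots,e_{n-v+1})$, where $e_n=-\gamma g_n/(1-\beta)$. Write $a=-b_k(|e|)e$ when the $k$th entry is $e$ and all others vanish. Write $a=-\alpha(|e|)e$ when all entries equal $e$. The functions $b_k$ and $\alpha$ are bounded.

*Step 1: the total weight.* For i.i.d. gradients, (T) reads $\mathbb Eg\cdot\mathbb Ea\ge0$. Shifting a mean-zero law by small constants of either sign shows that $\mathbb Ea=0$ for every bounded mean-zero law.

Let $e=t>0$ with probability $\delta$, and $e=-t'$ otherwise, where $t'=\delta t/(1-\delta)$. Expand $\mathbb Ea=0$ by the number of entries equal to $t$, and divide by $\delta t$. This gives $\alpha(t')=\sum_kb_k(t)+O(\delta)$. Hence $m=\alpha(0+)$ exists, and
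$$\sum_{k=1}^vb_k(t)=m\quad\text{for all }t>0.$$
Since $\psi(G,\dots,G)=\alpha(|e|)\gamma G^2/(1-\beta)$ with $e=-\gamma G/(1-\beta)$, sensitivity gives $m>0$.

By Lemma 8(a) and (3), Lemma 10 applies with $A_n=a$ to every potential $y^2/2+(\kappa-1)\phi(y)$ with $\phi$ even, convex and $1$-smooth. Thus
$$(\kappa-1)\Phi(\phi)\le-\Phi(y^2/2).\tag{10}$$
Define
$$x_k=1-\beta^k,\qquad Q(t)=\sum_kb_k(t)x_k-\frac m2,\qquad Q_\star=\sup_{t>0}Q(t)<\infty,\qquad\Lambda=(\kappa-1)\beta^{2v}.$$

*Step 2: one kick.* Take a fair kick $e_1=\pm t$. Then $y_k=\pm tx_k$, and $a$ vanishes after time $v$. Hence $\Phi(y^2/2)=-t^2Q(t)$. For $\phi(y)=\frac12((|y|-tx_v)^+)^2$, only the terminal term of (7) remains, and $\Phi(\phi)=mt^2\beta^{2v}/2$. By (10),
$$0<\Lambda m\le2Q_\star.\tag{11}$$

*Step 3: two kicks.* Add an independent fair kick $e_{v+1}=\pm\eta$, with $\eta=t\beta^v/3$. No window contains both kicks, so
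$$-\Phi(y^2/2)=t^2Q(t)+\eta^2Q(\eta)\le\tfrac{10}9t^2Q_\star.$$
Given $e_1=t$, the iterate $y_{v+k}$ equals $tx_v+4\eta x_k$ or $tx_v+2\eta x_k$, according to the sign of the second kick.

Define
$$H(r)=2\log_2\frac r{1-\beta}-r+1-\beta\qquad\text{for }1-\beta\le r\le2,$$
and extend $H$ continuously by constants on both sides. Then $0\le H'\le3/(1-\beta)$ and $H(2x_k)-H(x_k)=2-x_k$. Let $\phi$ be even, with $\phi(0)=0$ and
$$\phi'(y)=\frac{2\eta(1-\beta)}3\,H\Big(\frac{y-tx_v}{2\eta}\Big)\qquad\text{for }y\ge0.$$
This $\phi$ is convex and $1$-smooth, and $\phi'(y_k)=0$ for $k\le v$. Dropping the nonnegative terminal term gives
$$\Phi(\phi)\ge-\frac{\eta^2(1-\beta)}3\sum_kb_k(\eta)(2-x_k)=\frac{\eta^2(1-\beta)}3\Big(Q(\eta)-\frac{3m}2\Big).$$
By (10), $\Lambda(1-\beta)(Q(\eta)-3m/2)\le30Q_\star$. As $t$ varies, $\eta$ takes every positive value. Taking the supremum and using (11) yields $\Lambda(1-\beta)Q_\star\le33Q_\star$. Divide by $Q_\star>0$. ∎

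### Proof of Theorem 5

On a linear loss the mean is $\|\mathbb E\xi\|^2\sum_{j<v}\beta^j$. This gives (T) and sensitivity.

In stationarity, put
$$W=\mathbb E[\nabla f(\theta_n)^\top\Delta_n]=\mathbb E\big[f(\theta_{n-1})-f(\theta_n)+\nabla f(\theta_n)^\top\Delta_n\big]\ge0.$$
Strong convexity gives $\mathbb E\|\Delta_n\|^2\le2W/\mu$. Convexity and smoothness give $\mathbb E\|\nabla f(\theta_n)-\nabla f(\theta_{n-1})\|^2\le2LW$. Write $\nabla f(\theta_n)$ as $\nabla f(\theta_{n-v})$ plus $v$ increments. By Cauchy–Schwarz,
$$\mathbb E[\nabla f(\theta_n)^\top\Delta_{n-v}]\le(1+2v\sqrt\kappa)W.$$
By (1), $\gamma\psi_n=-g_{n+1}^\top(\Delta_n-\beta^v\Delta_{n-v})$. Therefore
$$\gamma\,\mathbb E\psi_n\le-\big(1-\beta^v(1+2v\sqrt\kappa)\big)W\le0.\qquad∎$$

### Proof of Corollary 6

Theorem 4 requires $2v\log(1/\beta)\ge\log\big((\kappa-1)(1-\beta)/33\big)$. By Theorem 5, it suffices that $v\log(1/\beta)\ge\log(1+2v\sqrt\kappa)$.

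For fixed $\beta$, these give $v_\star\log(1/\beta)=\frac12\log\kappa+O(\log\log\kappa)$. For Polyak's momentum, both $1-\beta$ and $\log(1/\beta)$ equal $(4+o(1))/\sqrt\kappa$. Substituting gives the constants $1/16$ and $1/4$. ∎
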